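# Predicting the Output of Steepest Descent for Ratio Cut Clustering Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresson, Laurent, Uminsky and von Brecht proved that their steepest descent algorithm for the relaxed ratio cut problem accumulates only at critical points. We show that predicting which critical point it selects is PSPACE-hard, even approximately. The edge weights are given in binary, and the algorithm runs in exact arithmetic from the Fiedler vector. From a quantified Boolean formula and a bound $C$ we construct a graph with $n$ vertices on which the iterates become constant, for every sequence of step sizes in $(0,C]$ with divergent sum. If the formula is true, they stop at the optimal partition. If it is false, they stop at a strict local minimizer whose ratio cut is more than $n/10$ times the optimum. This factor is best possible up to a constant.

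## 1 Introduction

Consider a connected graph with vertex set $V$, $|V|=n$, and symmetric weights $w_{ij}\ge 0$. The ratio cut problem [10] asks for a nonempty set $A\subsetneq V$ that minimizes
$$\operatorname{RatioCut}(A)=\operatorname{cut}(A)\Big(\frac1{|A|}+\frac1{|A^c|}\Big),\qquad \operatorname{cut}(A)=\sum_{i\in A,\;j\notin A}w_{ij}.$$
Its continuous relaxation minimizes the energy
$$E(f)=\frac{T(f)}{B(f)},\qquad T(f)=\sum_{i<j}w_{ij}|f_i-f_j|,\qquad B(f)=\sum_i|f_i-m(f)|$$
over non-constant functions, where $m(f)$ is the mean of $f$. The relaxation is tight: $E(\chi_A)=\operatorname{RatioCut}(A)/2$, and $E$ attains its minimum at a characteristic function [4, 16].

Bresson, Laurent, Uminsky and von Brecht [4] minimize $E$ by an explicit-implicit gradient scheme and prove that all its accumulation points are critical. Convergence theorems for broader families of schemes followed [2, 11]. These theorems do not identify the limit, although the experiments in [4] usually find the desired clustering. One would like an efficient test for whether the limit is optimal, or at least a good estimate of its energy. In this work we determine, up to a constant factor, how good such an estimate can be.

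### 1.1 The Steepest Descent Algorithm

Let $\operatorname{Sign}$ be the set-valued sign, with $\operatorname{Sign}(0)=[-1,1]$. Starting from a unit vector $f^0$ of mean zero, the algorithm of [4] repeats
$$
\begin{aligned}
&s^k\in\operatorname{Sign}(f^k),\qquad v^k=s^k-m(s^k)\mathbf 1,\qquad \lambda_k=E(f^k),\\
&h^k=\arg\min_u\Big\{T(u)+\frac{\lambda_k}{2c_k}\|u-f^k-c_kv^k\|_2^2\Big\},\qquad f^{k+1}=\frac{h^k}{\|h^k\|_2}.
\end{aligned}\tag{1}
$$
In [4] the step size $c_k$ is constant. We allow any step sizes with
$$0<c_k\le C,\qquad \sum_k c_k=\infty,\tag{2}$$
and any choices of $s^k$, and we call the resulting sequence a *run*.

We use the following one-step facts from [4, Lemma 1]. The function $h^k$ is nonzero and has mean zero, $\|h^k\|_2\le 1+2c_k\sqrt n$, and
$$E(f^k)-E(f^{k+1})\ \ge\ \frac{\lambda_k}{B(h^k)}\,\frac{\|h^k-f^k\|_2^2}{c_k}.\tag{3}$$

### 1.2 Spectral Initialization

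The first initialization tested in [4] is the Fiedler vector, the eigenvector for the second eigenvalue $\mu_2$ of the graph Laplacian. With this choice the graph is the only input. The limiting energy then lies between $\mu_2/2$ and $(n-1)\mu_2/2$ (Lemma 3), so it is known in advance up to a factor $n-1$.

Our main result, Theorem 1, says that estimating it up to a factor $n/10$ is PSPACE-hard, for every fixed step size, on graphs with weights given in binary. So is deciding whether it equals the global minimum. We know of no earlier hardness result for the output of this algorithm.

Guattery and Miller [8] introduced graphs whose good cut is hidden from the Fiedler vector, and our graph shares this feature. Gunluk and Oliveira [9] recently proved a loss of order $n$ for eigenvector sweeps on weighted graphs, in the conductance setting. This matches an upper bound that follows from [13]. Those results concern roundings that are easy to compute.

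Hardness of prediction is known for the simplex method [7], the $k$-means method [14] and online gradient descent [6]. See [3, 17] for recent work on Euler schemes and on gradient descent with circuit-defined gradients. To evaluate a formula we adapt Kawamura's idea [12] of a tower of integrators without feedback, in which each contribution is later cancelled by recomputing it.

Three difficulties are specific to (1). The computation must be carried out by undirected edges, its initial state must be an eigenvector of the same graph, and its exponentially small output must decide the whole clustering. We place the computation in a region where $E$ is almost constant. Its output decides which of two parts of the graph changes sign first. One outcome freezes a poor partition, and the other forces the iterates to the optimum.

Section 2 contains the construction and the proof. Section 3 discusses the scope of the result.

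## 2 Hardness

A vector $p$ belongs to $\partial T(h)$ exactly when $p_i=\sum_j w_{ij}\sigma_{ij}$ with $\sigma_{ij}=-\sigma_{ji}\in\operatorname{Sign}(h_i-h_j)$. Hence $\langle p,\chi_A\rangle\le\operatorname{cut}(A)$, with equality when $A$ is a superlevel set of $h$. Dropping indices, one step of (1) reads
$$h=f+c\,(v-p/\lambda),\qquad p\in\partial T(h).\tag{4}$$
We say that a function *has labels $P$* if it is positive on $P$ and negative on $P^c$.

### 2.1 Estimates

The first part of the next lemma is the usual level set description of total variation minimization [5].

**Lemma 1 (Properties of a run).**

1. *The sets $\{h>0\}$ and $\{h\ge0\}$ are the smallest and largest minimizers of*
$$\Gamma(A)=\operatorname{cut}(A)-\lambda\langle v+f/c,\chi_A\rangle .$$
*Thus $h$ has labels $P$ if and only if $P$ is the unique minimizer.*
2. *If $i$ and $j$ have the same weight to every other vertex, $w_{ij}>\lambda$ and $f_i=f_j$, then $h_i=h_j$.*
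3. *Along every run, $\liminf_k\|\lambda_kv^k-p^k\|_2=0$.*

*Proof.* (1.) By (4),
$$\Gamma(A)=\big[\operatorname{cut}(A)-\langle p,\chi_A\rangle\big]-\frac\lambda c\langle h,\chi_A\rangle.$$
The bracket is nonnegative and vanishes on both stated sets. The last term is minimal exactly on the sets between them.

(2.) If $h_i>h_j$, monotonicity of the sign gives $p_i-p_j\ge2w_{ij}$. Since $v_i-v_j\le2$, equation (4) gives $h_i<h_j$, a contradiction.

(3.) The $\lambda_k$ lie between two positive constants, and $B(h^k)$ is bounded. Summing (3) therefore gives $\sum_kc_k\|\lambda_kv^k-p^k\|_2^2<\infty$. Now use (2). ∎

For nonempty $P\subsetneq V$, let $v_P$ be $\chi_P-\chi_{P^c}$ minus its mean. Put $f_P=v_P/\|v_P\|_2$, $\lambda_P=E(f_P)$, and
$$\Theta_P(A)=\operatorname{cut}(A)-\lambda_P\langle v_P,\chi_A\rangle=\operatorname{cut}(A)-\operatorname{cut}(P)\Big(\frac{|A\cap P|}{|P|}-\frac{|A\setminus P|}{|P^c|}\Big).$$
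This function vanishes at $\emptyset$, $P$ and $V$.

**Definition 1 (Stable sets).** The set $P$ is *stable* if $\Theta_P$ is positive on every other set.

This is a strict form of the condition that the procedure of Andersen and Lang [1] cannot improve $P$.

**Lemma 2 (Trapping).**

1. *If $\{P,P^c\}$ is the unique optimal partition, then $P$ is stable.*
2. *If $P$ is stable, then $f_P$ is a strict local minimizer of $E$ among unit vectors of mean zero.*
3. *If $P$ is stable and $s^k=\chi_P-\chi_{P^c}$ at some step of a run, then all later iterates have labels $P$, and eventually they equal $f_P$.*

*Proof.* (1.) For $A\notin\{\emptyset,P,P^c,V\}$ we have $\operatorname{cut}(A)>\lambda_PB(\chi_A)\ge\lambda_P\langle v_P,\chi_A\rangle$. Also $\Theta_P(P^c)=2\operatorname{cut}(P)>0$.

(2.) Let $f$ be a unit vector of mean zero with $f\ge0$ on $P$ and $f\le0$ on $P^c$. Then $B(f)=\langle v_P,f\rangle$, and the coarea formula gives
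$$T(f)-\lambda_PB(f)=\int_{\mathbb R}\Theta_P(\{f>t\})\,dt .$$
So $E(f)\ge\lambda_P$, with equality only for $f=f_P$.

(3.) At the step in question $\lambda\ge\lambda_P$, and
$$\Gamma(A)=\Theta_P(A)-\langle(\lambda-\lambda_P)v_P+\lambda f/c,\ \chi_A\rangle.$$
The last term is minimal and negative at $P$, and it vanishes at $\emptyset$ and $V$. So $P$ is the unique minimizer of $\Gamma$. By Lemma 1 and induction, all later iterates have labels $P$.

Along the subsequence given by Lemma 1(3), every superlevel set $A$ of $h^k$ satisfies $\operatorname{cut}(A)=\lambda_k\langle v_P,\chi_A\rangle+o(1)$. Taking $A=P$ shows that $\lambda_k\to\lambda_P$. By stability, for some $k$ the only nontrivial superlevel set is $P$, and then $f^{k+1}=f_P$. The energy cannot decrease further, so by (3) the iterates stay there. ∎

**Lemma 3 (The a priori estimate).** *Every run started from a unit Fiedler vector satisfies*
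$$\mu_2/2\le\min E\le\lim_kE(f^k)\le(n-1)\mu_2/2.$$

*Proof.* The first inequality is from [10]: $\operatorname{RatioCut}(A)$ is the Rayleigh quotient of $v_A$. For the last, let $A_j$ consist of the $j$ vertices with the largest values of $f^0$. Summing the eigenvalue equation over $A_j$ gives
$$\sum_{i\in A_j,\ l\notin A_j}w_{il}|f^0_i-f^0_l|=\mu_2\sum_{i\in A_j}f^0_i\le\mu_2B(f^0)/2 .$$
Every edge leaves at least one of $A_1,\dots,A_{n-1}$. Hence $E(f^0)\le(n-1)\mu_2/2$, and the energy does not increase. ∎

### 2.2 Evaluating a Formula

Let
$$\Phi=\forall x_d\,\exists x_{d-1}\cdots\forall x_2\,\exists x_1\ b_0(x_1,\dots,x_d),$$
where $d$ is even and $b_0$ is in conjunctive normal form. Deciding such formulas is PSPACE-complete [15]. Put $\varsigma=1$ if $\Phi$ is true and $\varsigma=-1$ otherwise.

**Definition 2 (Cascades).** A *cascade* on $[0,K]$, with $K$ an integer, is a list of Lipschitz functions $z_1\equiv1,z_2,\dots,z_N$ such that
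$$z_i'=\sum_{j<i}a_{ij}\operatorname{sgn}z_j\ \ \text{a.e.},\qquad |z_i(t)|\ge\operatorname{dist}(t,\tfrac12\mathbb Z).\tag{5}$$
It is specified by $K$ and the numbers $a_{ij},z_i(0)\in\frac12\mathbb Z$.

**Lemma 4 (A cascade for $\Phi$).** *One can construct in polynomial time a cascade with $N\ge50$ and $K\ge16$ such that $|z_N|\le1/2$ on $[0,K]$ and $z_N=\varsigma/2$ on $[K-4,K]$.*

*Proof.* We append functions one at a time. Call a function *available* if it is a.e. an integer combination of the indicators $\chi_{\{z_j>0\}}$ of the functions already listed. The constant $1$ and the signs $\operatorname{sgn}z_j$ are available. Any available function may serve as the derivative of the next function.

*Clocks.* For an integer $a$ and a power of two $\omega\ge4$, let $\Delta_{a,\omega}(t)=\operatorname{dist}(t,a+\omega\mathbb Z)$. We can make $\Delta_{a,\omega}'$ available by appending at most $2\log_2K+1$ functions.

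If $\omega\ge2K$, this derivative equals $\pm1$ or $\pm\operatorname{sgn}(t-t_0)$ on $(0,K)$, with $t_0$ an integer. In the latter case we append $t-t_0$. If $\omega<2K$, put $\Delta=\Delta_{a-\omega/4,\,2\omega}$. Inspection of one period gives
$$\Delta_{a,\omega}'=\operatorname{sgn}(\Delta-\omega/4)-\operatorname{sgn}(\Delta-3\omega/4)-1.$$
So we make $\Delta'$ available recursively, and then append $\Delta-\omega/4$ and $\Delta-3\omega/4$. Each appended function is congruent to $\pm t$ modulo $1$ at every $t$, and therefore satisfies the inequality in (5).

*Gates.* Let $I\ge0$ have an available derivative and $I(0)=0$. Suppose that $I$ is a constant integer within distance $1$ of each point of $a+\omega\mathbb Z$. The *gate at $a+\omega\mathbb Z$ inhibited by $I$* is
$$z=\tfrac12-\Delta_{a,\omega}-I.$$
Say that it *fires* at $t_0\in a+\omega\mathbb Z$ if $I(t_0)=0$. Within distance $1$ of a firing time, $z=\frac12-|t-t_0|$. Everywhere else $z\le-\frac12$. Hence $z$ may be appended, and each firing adds exactly $1$ to $\int\chi_{\{z>0\}}$.

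A *counter* is an integer combination of such integrals, taken from time $0$. Counters have available derivatives.

*The schedule.* Put $\omega_i=16\cdot4^i$ and $K=\omega_d$. An *$i$-block* is an interval $[j\omega_i,(j+1)\omega_i]$ contained in $[0,K]$. For $i\ge1$, assign the values $x_i=0,1,0,1$ to the four successive $(i-1)$-blocks in each $i$-block. Every $i$-block then carries values of $x_{i+1},\dots,x_d$. Define
$$b_i(x_{i+1},\dots,x_d)=\neg\,\exists x_i\ b_{i-1}(x_i,\dots,x_d),$$
so that $b_d$ is the truth value of $\Phi$. We construct counters $I_i\ge0$ with the following property. Within distance $1$ of the midpoint of each $i$-block, $I_i$ is a constant integer, which is zero exactly when $b_i$ is true in that block.

A literal in the variable $x_i$ is true on alternate $(i-1)$-blocks. Take two uninhibited gates of period $2\omega_{i-1}$. One increments a counter two time units after such a block starts, and the other decrements it two units before the block ends. This counter is nonnegative. It equals the truth value of the literal at local times $[3,13]$ of every $0$-block.

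For each clause take gates at $4+16\mathbb Z$ and $12+16\mathbb Z$, both inhibited by the sum of the counters of its literals. They fire exactly when the clause is false. Let the first increment $I_0$ and the second decrement it. Then $I_0\ge0$, and at local times $[5,11]$ it counts the false clauses.

Given $I_{i-1}$, take four gates at $(j+\frac12)\omega_{i-1}+\omega_i\mathbb Z$, for $j=0,1,2,3$, all inhibited by $I_{i-1}$. Let the first two increment $I_i$ and the last two decrement it. In each $i$-block the last two repeat the behavior of the first two. So $I_i\ge0$, and it returns to zero before the block ends. Near the midpoint it equals $b_{i-1}(0,\cdot)+b_{i-1}(1,\cdot)$, which vanishes exactly when $b_i$ is true.

Finally let $z$ be the gate at $K/2+K\mathbb Z$ inhibited by $I_d$, and put $z_N(t)=-\frac12+\int_0^t\chi_{\{z>0\}}$. This function satisfies (5) and has the stated values. The list has polynomial length, and all its data have polynomially many bits. Inserting copies of $z_1$ ensures $N\ge50$. ∎

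We now realize the cascade by undirected edges. Let $M$ be the least integer that is at least each of $64$, $K$, $1+\sum|a_{ij}|$ and $\max_i|z_i(0)|$. Put $\eta=M^{-3N-3}$.

The graph $H$ has vertices $i^+$ and $i^-$ for $1\le i\le N$. If $a_{ij}>0$, it has the edges $i^+j^+$ and $i^-j^-$. If $a_{ij}<0$, it has the edges $i^+j^-$ and $i^-j^+$. These edges have weight $\eta^i|a_{ij}|$, where $j<i$. Write $T_H$ for the total variation on $H$.

**Lemma 5 (Simulation).** *Let $0=t_0<t_1<\cdots$ have increments $\tau_k=t_{k+1}-t_k\le\eta$ and end at the first $t_k\ge K$. Suppose that $|u^0_{i^\pm}\mp\eta^iz_i(0)|\le\eta^{N+1}$ and*
$$u^{k+1}=u^k-\tau_k(p^k+e^k),\qquad p^k\in\partial T_H(u^{k+1}),\qquad\|e^k\|_\infty\le\eta^{N+1}.$$
*Then the linear interpolation $u(t)$ satisfies $\|u\|_\infty\le1/2$, $\|u'\|_\infty\le1/2$, and*
$$|u_{N^+}(t)-\eta^Nz_N(t)|\le\eta^N/64\qquad(0\le t\le K).$$

*Proof.* Put $U_{i^\pm}=\pm\eta^{-i}u_{i^\pm}$. The error $e^k$ and the edges to higher indices contribute at most $M\eta$ to $|U_{i^\pm}'|$. Hence $|U'|\le M$ and $|U|\le3M^2$, which gives the first two bounds.

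For $t_k<t<t_{k+1}$, the edge to an index $j<i$ contributes $a_{ij}\sigma$ to $U'_{i^\pm}(t)$. Here $\sigma$ belongs to the Sign of a number within $3M^2\eta$ of $U_{j^+}(t_{k+1})$ or of $U_{j^-}(t_{k+1})$.

Let $\theta_i$ be the largest value of $|U_{j^\pm}-z_j|$ on $[0,K]$ over $j\le i$, with $\theta_0=0$. By (5), $\sigma=\operatorname{sgn}z_j(t)$ unless
$$\operatorname{dist}(t,\tfrac12\mathbb Z)\le\theta_{i-1}+4M^2\eta.$$
These exceptional times have measure at most $4K(\theta_{i-1}+4M^2\eta)$. Integrating gives
$$\theta_i\le\eta+KM\eta+8MK(\theta_{i-1}+4M^2\eta)\le8M^2\theta_{i-1}+34M^4\eta .$$
By induction $\theta_i\le M^{3i+2}\eta$, and so $\theta_N\le1/M\le1/64$. ∎

### 2.3 The Graph

Put $L=2N+1\ge101$ and $r=1/L$. The vertex set has $n=6L$ elements, in three parts:

- a *chain* $X=X_0\cup\dots\cup X_{2L+1}$, where $X_0$ and $X_{2L+1}$ have $L$ vertices each and the other $X_j$ are single vertices;
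- a *hub* $Q$ with $L$ vertices;
- a set of $L$ *leaves* $Y=V(H)\cup\{y\}$, where $y$ is a new vertex.

Write $o=N^+$ for the output vertex of $H$, and put
$$W=Q\cup Y,\qquad S=Y\cup X_0\cup\dots\cup X_L,\qquad P=S\setminus\{y\}.$$
The initial labels will be $S$, and the final labels will be $W$ or $P$.

A *link* of weight $w$ between two disjoint sets spreads total weight $w$ evenly over the pairs joining them. In the graph $G_*$, each of $X_0$, $X_{2L+1}$ and $Q$ is a clique with edge weights $4$. In addition, $G_*$ has the following links:

- from $X_j$ to $X_{j+1}$, of weight $(1-r)F_j$, where $F_j=L+\min(j,2L-j)$ and $0\le j\le2L$;
- from each vertex of $X$ to $Q$, of weight $r$;
- from each leaf to $Q$, of weight $1$.

Let $\mathcal U$ be the space of functions that are constant on each of the three cliques.

**Lemma 6 (Spectrum of $G_*$).** *The second Laplacian eigenvalue of $G_*$ is $\mu=r+(1-r)\nu$, where $\frac2{2L+1}\le\nu\le\frac3{2L}$. Thus $\mu\le2.5/L$. The third eigenvalue is at least $2.9/L$. An eigenvector $\varphi$ for $\mu$ vanishes on $W$ and takes values $\psi_j$ on $X_j$ with*
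$$\psi_0=1,\qquad\psi_1=1-\nu,\qquad\psi_{2L+1-j}=-\psi_j,\qquad\psi_j-\psi_{j+1}\ge\nu/2.$$

*Proof.* We split $\mathbb R^V$ into invariant subspaces. Functions of sum zero supported on one clique, or on $Y$, have eigenvalues at least $1$.

On functions constant on each of $X$, $Q$ and $Y$, the Laplacian acts by
$$\begin{pmatrix}r&-r&0\\-4r&4r+1&-1\\0&-1&1\end{pmatrix}.$$
Its nonzero eigenvalues have sum $5r+2$ and product $6r$. Both are therefore at least $6/(2L+5)\ge2.9/L$.

The remaining subspace consists of the functions in $\mathcal U$ of sum zero supported on $X$. Its eigenvalues are $r+(1-r)\nu_i$ for $i\ge2$, where $0=\nu_1<\nu_2\le\cdots$ are the eigenvalues of the Rayleigh quotient
$$\sum_jF_j(\psi_j-\psi_{j+1})^2\Big/\sum_j|X_j|\psi_j^2.$$
The test function $L+\frac12-j$ gives
$$\nu:=\nu_2\le\frac{3L^2+L}{2L(L+\frac12)^2}\le\frac3{2L}.$$
If $\psi_0=\psi_{2L+1}=0$, then $\psi_j^2\le j\sum_{i<L}(\psi_i-\psi_{i+1})^2$ for $j\le L$, and likewise on the other half. Since $F_j\ge L$, the min-max principle gives $\nu_3\ge2/(L+1)$. Hence $r+(1-r)\nu_3\ge2.9/L$.

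Replacing the increments of $\psi$ by their absolute values preserves the numerator and does not decrease the variance. As $\nu$ is simple, its eigenvector is monotone. By symmetry it is then odd, and we normalize it by $\psi_0=1$.

For $j\le L$, summing the eigenvalue equations shows that $\psi_j-\psi_{j+1}$ is $\nu$ times the mean of $\varphi$ over $X_0\cup\dots\cup X_j$. This mean lies in $[\frac12,1]$ and equals $1$ for $j=0$. The $2L+1$ increments sum to $2$, so $\nu\ge2/(2L+1)$. ∎

We next perturb $G_*$. Fix an integer $C\ge1$ and, for a small $\rho>0$, put
$$\kappa=\eta^{N+1}/2,\qquad\varepsilon=\rho^2/C,\qquad K'=K-2.$$

**Convention.** From now on $O(x)$ denotes a quantity of norm at most $2^{\pi(|\Phi|)}x$, where the polynomial $\pi$ does not depend on $\rho$, on $C$, or on the run and its step index. In particular $n$, $K$ and $\eta^{-N}$ are $O(1)$. Only finitely many such estimates occur below. We may therefore take $\rho=2^{-\pi'(|\Phi|)}$, with a fixed polynomial $\pi'$ so large that every $O(\rho)$ term is smaller than $\eta^{3N}$.

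We want the Fiedler vector to take the following values on $W$:
$$\bar f_{i^\pm}=\rho\,(1\pm\eta^iz_i(0)),\qquad \bar f_y=\rho\,(1+(1+\kappa)K'),\qquad \bar f_Q=-\rho\,(K'+1)/L.\tag{6}$$
To this end, choose rationals $\alpha_i$, for $i\in Y$, and $\delta$ that satisfy
$$\alpha_i=(1-\mu)\bar f_i-\bar f_Q,\qquad\nu\delta=(\mu-r)\Big(L\bar f_Q+\sum_{i\in Y}\bar f_i\Big)-4\bar f_Q\tag{7}$$
up to errors of at most $\rho^2$. This takes polynomial time, since $\nu$ is an eigenvalue of an explicit rational tridiagonal matrix and can be approximated by bisection. The $\alpha_i$ are positive, and they and $\delta$ are $O(\rho)$.

The graph $G_0$ is obtained from $G_*$ by changing link weights:

- for each leaf $i$, add $\alpha_i$ to $X_0$–$i$ and to $i$–$Q$, and subtract $\alpha_i$ from $X_0$–$Q$;
- add $\delta$ to $X_0$–$X_1$ and to $X_1$–$Q$, and subtract $\delta$ from $X_0$–$Q$.

The final graph $G$ is obtained from $G_0$ as follows:

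- add the edges of $H$, with their weights multiplied by $\varepsilon$;
- add $\varepsilon\kappa/2$ to $y$–$o$, add $\varepsilon(1+\kappa/2)$ to $y$–$Q$, and subtract $\varepsilon\kappa/2$ from $o$–$Q$;
- add weight $\varepsilon\rho$ to every pair of vertices in $P$.

All weights remain nonnegative. From now on $T$, $E$ and $\operatorname{cut}$ refer to $G$, and $\operatorname{cut}_0$ refers to $G_0$. We write $f(Q)$ and $f(X_j)$ for the means of $f$ on these sets.

Let $\mathcal C$ be the open cone in $\mathcal U$ defined by
$$f(X_0)>\dots>f(X_L)>f(Q)>f(X_{L+1})>\dots>f(X_{2L+1}),$$
$$f(X_0)>f_i>f(Q)\qquad(i\in Y).$$
Direct every link of $G_0$ from its higher end to its lower end. At each vertex, outgoing minus incoming weight equals the value of
$$\bar v=\chi_S-\chi_{S^c}.$$
This is immediate for $G_*$, and the changes leading to $G_0$ are circulations. Consequently, for every set $D$,
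$$\operatorname{cut}_0(D)\ge|\langle\bar v,\chi_D\rangle|,\qquad\operatorname{cut}_0(D)\ge2\operatorname{out}(D)-\langle\bar v,\chi_D\rangle,\tag{8}$$
where $\operatorname{out}(D)$ is the weight directed out of $D$. Moreover, on the closure of $\mathcal C$,
$$T(f)=\langle\bar v,f\rangle+\varepsilon R(f),\tag{9}$$
where $R$ is the convex, positively homogeneous function
$$R(f)=T_H(f)+\kappa\,(f_y-f_o)_++\big(f_y-f(Q)\big)+\rho\sum_{\{i,j\}\subset P}|f_i-f_j|.$$

**Lemma 7 (The Fiedler vector of $G$).** *The second Laplacian eigenvalue of $G$ is simple. It has an eigenvector $f^0\in\mathcal U$ with $\|f^0\|_2=\|\varphi\|_2$ and $f^0=\varphi+O(\rho)$, whose values on $W$ are those of (6) up to $O(\rho^2)$.*

*Proof.* The Laplacians of $G$ and $G_*$ differ by $O(\rho)$, and $\mu$ is at distance at least $0.4/L$ from the rest of the spectrum of $G_*$. By standard perturbation bounds for symmetric matrices, $\mu_2(G)=\mu+O(\rho)$ is simple and has an eigenvector $f^0=\varphi+O(\rho)$ of the stated norm. Permutations within a clique preserve $G$, so $f^0\in\mathcal U$.

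Write the eigenvalue equation at a leaf $i$, and also sum it over $W$, using $\sum_Xf^0=-\sum_Wf^0$. Since $f^0=O(\rho)$ on $W$, we obtain
$$(1-\mu)f^0_i=\alpha_i+f^0(Q)+O(\rho^2),\qquad4f^0(Q)+\nu\delta=(\mu-r)\sum_Wf^0+O(\rho^2).$$
In the second equation the terms in $\alpha_i$ cancel, and the terms in $\delta$ give $\delta(\psi_0-\psi_1)=\nu\delta$.

By (7), the values (6) satisfy the same system. After the leaves are eliminated, the coefficient of $f^0(Q)$ is
$$4-(\mu-r)L\Big(1+\frac1{1-\mu}\Big)>\frac12.$$
The two solutions therefore differ by $O(\rho^2)$. ∎

**Lemma 8 (The two outcomes).** *The partition $\{W,X\}$ is the unique optimal one, the set $P$ is stable, and*
$$\operatorname{RatioCut}(P)>\frac n{10}\operatorname{RatioCut}(W).$$

*Proof.* We have $\operatorname{cut}(W)=4+O(\rho)$, so $\operatorname{RatioCut}(W)=3/L+O(\rho)$.

A partition that splits $X$ or $Q$ has cut at least $L/2$, and hence ratio cut at least $1/3$. In any other partition different from $\{W,X\}$, the side not containing $Q$ is $D$ or $X\cup D$ for a nonempty set $D$ of leaves. In the first case the ratio cut is at least $1/2$. In the second the cut is at least $4.9$, so the ratio cut is at least $4\cdot4.9/n>3.2/L$. This proves the first claim.

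The function $\chi_P$ lies in the closure of $\mathcal C$, and $R(\chi_P)=0$. Thus $\operatorname{cut}(P)=|P|=3L-1$ and $\operatorname{RatioCut}(P)=6L/(3L+1)$. This proves the last claim.

The function $\Theta_P$ is submodular, so $\Theta_P(A)\ge\Theta_P(A\cap P)+\Theta_P(A\cup P)$. It is positive at $P^c$. To prove stability it therefore suffices to treat $\emptyset\ne A\subsetneq P$ and $P\subsetneq A\ne V$.

In the first case $\operatorname{cut}_0(A)\ge|A|$ by (8). The two changes of size $\varepsilon\kappa/2$ at $o$ cancel, and at least one edge of weight $\varepsilon\rho$ is cut. Hence $\Theta_P(A)=\operatorname{cut}(A)-|A|>0$.

In the second case put $D=A^c$, so that
$$\Theta_P(A)=\operatorname{cut}(D)-|D|+\frac{2|D|}{3L+1}.$$
This is positive if $y\notin D$, because then $\operatorname{cut}(D)\ge|D|-O(\varepsilon)$. It is positive if $D$ splits $Q$, because then $\operatorname{cut}(D)\ge4(L-1)>|D|$. Otherwise put $j=|P^c\setminus D|$, so that $1\le j\le3L$. By (8),
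$$\Theta_P(A)\ge2\Big(\operatorname{out}(D)-\frac j{3L+1}\Big)-O(\varepsilon).$$
If $D\cap Q=\emptyset$, the link from $y$ to $Q$ gives $\operatorname{out}(D)\ge1$. If $Q\subset D$, each of the $j$ missing vertices receives weight $r$ from $Q$, so $\operatorname{out}(D)\ge j/L$. In both cases $\Theta_P(A)>0$. ∎

**Lemma 9 (Attraction to the optimum).** *If some iterate of a run on $G$ is positive on $W$, then the run is eventually equal to $f_W$.*

*Proof.* By Lemmas 2 and 8, it suffices to show that some iterate has labels $W$. Let $f$ be an iterate that is positive on $W$ but does not have these labels. Then $Z=\{f<0\}$ is a nonempty proper subset of $X$, so every nonempty subset of $Z$ has cut at least $L/2$. The coarea formula gives $T(f)\ge\frac L2|\min f|$, while $B(f)\le2|Z|\,|\min f|$. Thus $\lambda|Z|\ge L/4$, and
$$\lambda v_i=\lambda(1-m(s))\ge2\lambda|Z|/n\ge1/12\qquad(i\in W).\tag{10}$$

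Suppose that $D=\{i\in W:h_i\le0\}$ is nonempty. Edges from $D$ to $W\setminus D$ contribute negatively to $\langle p,\chi_D\rangle$. Each vertex of $W$ has total weight at most $4/L+O(\rho)<1/12$ to $X$. Hence $\langle\lambda v-p,\chi_D\rangle>0$, and (4) gives $\sum_Dh>\sum_Df>0$. This is a contradiction, so the next iterate is again positive on $W$.

If the labels never became $W$, then (10) would give $\langle\lambda_kv^k-p^k,\chi_W\rangle\ge L/6-5>0$ for all large $k$. This contradicts Lemma 1(3). ∎

### 2.4 Proof of Hardness

The term $f_y-f(Q)$ in $R$ moves $y$ down and $Q$ up, and by (6) they reach zero almost simultaneously. The term $\kappa(f_y-f_o)_+$ makes $y$ slightly faster until it passes $o$. The position of $o$ therefore decides which of them changes sign first.

**Lemma 10 (The first change of sign).** *Consider any run on $G$ that starts at $f^0/\|f^0\|_2$ and satisfies (2). If $\Phi$ is true, some iterate is positive on $W$. If $\Phi$ is false, some iterate has labels $P$.*

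*Proof.* Multiply all iterates and step sizes by $\|\varphi\|_2\le\sqrt n$. This preserves (4), and now $c_k\varepsilon=O(\rho^2)$. By Lemma 7, $f^0$ lies in $\mathcal C$ and has labels $S$, so $\lambda_0=1+O(\varepsilon)$. By Lemma 1(2), all iterates lie in $\mathcal U$.

*Step 1: a model sequence.* Define $\hat f^k$ and $\hat h^k$ by the same iteration, starting from $f^0$, but with $T$, $v^k$ and $\lambda_k$ replaced by
$$\langle\bar v,\cdot\rangle+\varepsilon R,\qquad\bar v,\qquad\hat\lambda_k=1+\varepsilon R(\hat f^k)/\langle\bar v,\hat f^k\rangle.$$
This sequence lies in $\mathcal U$ by symmetry. Put $\tau_k=c_k\varepsilon/(\hat\lambda_k\rho)$ and $t_k=\sum_{j<k}\tau_j$, and stop at the first $t_k\ge K$. The optimality condition is
$$\hat h^k=\hat f^k-\rho\tau_k\Big(\xi^k-\frac{R(\hat f^k)}{\langle\bar v,\hat f^k\rangle}\bar v\Big),\qquad\xi^k\in\partial R(\hat h^k).$$

As long as $\langle\bar v,\hat f^k\rangle\ge1$ and $|R(\hat f^k)|\le1$, we have $\tau_k=O(\rho)$, and the step has length $O(\rho\tau_k)$. Summing gives $\hat f^k=\varphi+O(\rho)$. Since $\langle\bar v,\varphi\rangle\ge2L$ and $R(\varphi)=O(\rho)$, the two conditions persist, and in fact $R(\hat f^k)=O(\rho)$. By (2), time $K$ is reached.

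Homogeneity gives $\langle\xi^k,\hat h^k\rangle=R(\hat h^k)$, and therefore
$$\langle\hat h^k-\hat f^k,\hat f^k\rangle=-\rho\tau_k\big(\langle\xi^k,\hat f^k\rangle-R(\hat f^k)\big)=O(\rho^2\tau_k^2).$$
So normalization changes $\hat h^k$ by only $O(\rho^2\tau_k^2)$. For $u^k=\hat f^k/\rho$ we conclude that
$$u^{k+1}=u^k-\tau_k\big(\xi^k+O(\rho)\big),\qquad\xi^k\in\partial R(u^{k+1}).\tag{11}$$

*Step 2: the motion of $y$ and $Q$.* Interpolate the $u^k$ linearly at the times $t_k$. On $V(H)$, the terms of (11) that do not come from $T_H$ have size at most $\kappa+O(\rho)\le\eta^{N+1}$. By Lemma 7 and (6), Lemma 5 applies to $u-\mathbf 1$ on $V(H)$. Thus on $[0,K]$ we have $u\ge1/2$ on $V(H)$, $|u_o'|\le1/2$ and $|u_o-1|\le\eta^N$. Moreover,
$$\varsigma\,(u_o-1)\ge\tfrac{31}{64}\eta^N\quad\text{on }[K-4,K].\tag{12}$$

Put $q=\sum_{i\in Q}u_i$. During step $k$, equation (11) gives
$$q'=1+O(\rho),\qquad u_y'=-1-\kappa\gamma_k+O(\rho).$$
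Here $\gamma_k\in[0,1]$ equals $1$ if $u_y^{k+1}>u_o^{k+1}$ and $0$ if $u_y^{k+1}<u_o^{k+1}$. So $u_y-u_o$ is strictly decreasing. Let $t_*$ be its zero, with $t_*=\infty$ if there is none. Since $\tau_k=O(\rho)$,
$$q(t)=t-K'-1+O(\rho),\qquad u_y(t)=1+(1+\kappa)K'-t-\kappa\min(t,t_*)+O(\rho).\tag{13}$$

It follows that $|t_*-K'|\le2\eta^N$ and $(1+\kappa)(K'-t_*)=u_o(t_*)-1+O(\rho)$. By (12), $\varsigma(K'-t_*)\ge\eta^N/3$. Adding the two equations in (13) now gives
$$\varsigma\,(u_y+q)\ge\zeta:=\kappa\eta^N/4\quad\text{on }[t_*,K].\tag{14}$$

Before time $t_*$ we have $u_y\ge1/2$ and $q\le-1/2$. The chain keeps its order and signs throughout, since $\hat f^k=\varphi+O(\rho)$. Let $k_*$ be the first index at which $\hat f^k$ does not have labels $S$. By (13) it exists, and $t_*<t_{k_*}<t_{k_*+1}<K$. For $k\le k_*+1$ we have $q^k\le O(\rho)$ and $u^k_y\ge-O(\rho)$. By (14) there are two cases.

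- If $\varsigma=1$, then $u_y^k\ge\zeta/2$ for all these $k$. Hence $q^{k_*}\ge0$, and $\hat f^{k_*+1}$ has labels $S\cup Q$.
- If $\varsigma=-1$, then $q^k\le-\zeta/2$ for all these $k$. Hence $u_y^{k_*}\le0$, and $\hat f^{k_*+1}$ has labels $P$.

In both cases $u_y^k>q^k/L$, and so $\hat f^k\in\mathcal C$ for $k\le k_*+1$.

*Step 3: the run follows the model.* Suppose that $k\le k_*$, $f^k=\hat f^k$ and $s^k=\bar v$. Since $|S|=n/2$, we have $v^k=\bar v$, and (9) gives $\lambda_k=\hat\lambda_k$. The true and model objectives agree on $\mathcal C$, which is open in $\mathcal U$ and contains $\hat h^k$. By convexity, $\hat h^k$ minimizes the true objective over $\mathcal U$. Hence $h^k=\hat h^k$.

By induction $f^{k_*}=\hat f^{k_*}$. This proves the lemma unless $f^{k_*}$ has a zero entry. In that case $s^{k_*}$ is not unique, and we have just shown that the choice $s^{k_*}=\bar v$ produces $\hat f^{k_*+1}$.

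*Step 4: zero entries.* Let $\varsigma=-1$ and $f^{k_*}_y=0$. The set $P$ is the unique minimizer of $\Gamma$ when $s_y=1$, by Step 3, and when $s_y=-1$, by Lemmas 2 and 8. Since $\Gamma$ is affine in $s_y$, the same holds for every $s_y\in[-1,1]$. So the next iterate has labels $P$.

Let $\varsigma=1$ and $f^{k_*}=0$ on $Q$. Let $\bar\Gamma$ correspond to the choice $s=\bar v$. Its unique minimizer is $S'=S\cup Q$. For an arbitrary choice of $s$, put $\beta=\sum_{i\in Q}(s_i+1)\ge0$. On sets that do not split $Q$,
$$\Gamma(A)=\bar\Gamma(A)-\lambda\beta\Big(\frac{|A\cap Q|}L-\frac{|A|}n\Big).$$
The set $A=\{h>0\}$ minimizes $\Gamma$ and does not split $Q$. If it were disjoint from $Q$, submodularity would give
$$\Gamma(A\cup S')-\Gamma(A)\le\bar\Gamma(A\cup S')-\bar\Gamma(A)\le\bar\Gamma(S')-\bar\Gamma(A\cap S')<0.$$
Hence $Q\subset A$. Adding all missing leaves to $A$ would then lower its cut, and $v+f/c>0$ on the leaves. So no leaf is missing, and the next iterate is positive on $W$. ∎

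**Theorem 1 (Hardness of predicting the output).** *Given a quantified Boolean formula $\Phi$ and an integer $C\ge1$, one can construct, in time polynomial in $|\Phi|+\log C$, a connected graph with $n$ vertices and integer weights written in binary, together with vertex sets $W$ and $P$, such that the following hold.*

1. *The second Laplacian eigenvalue is simple, and $\{W,W^c\}$ is the unique optimal partition. The function $f_P$ is a strict local minimizer of $E$ among unit vectors of mean zero, and $E(f_P)>\frac n{10}E(f_W)$.*
2. *Every run that starts from a unit Fiedler vector and satisfies (2) is eventually constant. Its final value is $\pm f_W$ if $\Phi$ is true and $\pm f_P$ if $\Phi$ is false.*

*Consequently, fix any constant step size $c>0$ and any rule for choosing $s^k$, and let $E_\infty$ be the limiting energy under spectral initialization. For graphs with weights given in binary, it is PSPACE-hard to decide whether $E_\infty=\min E$. It is also PSPACE-hard to compute a number $e$ with*
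$$e\le E_\infty\le\frac n{10}\,e.$$
*With $n-1$ in place of $n/10$, the number $e=\mu_2/2$ satisfies these inequalities on every connected graph.*

*Proof.* Take the graph $G$ and clear denominators. This changes neither its Fiedler vectors nor its runs. Part 1 follows from Lemmas 2, 7 and 8. Part 2 follows from Lemma 10, combined with Lemma 9 when $\Phi$ is true and with Lemma 2 when it is false. The opposite Fiedler vector produces the negatives of the same runs.

For a fixed step size take $C=\lceil c\rceil$. If $\Phi$ is true, then $e\le E(f_W)$. If it is false, then $e\ge10E(f_P)/n>E(f_W)$. Since $E(f_W)$ is an explicit rational number, a solution to either task decides $\Phi$. The last assertion is Lemma 3. ∎

## 3 Discussion

Unless P = PSPACE, no polynomial-time criterion characterizes the weighted graphs on which the algorithm reaches the optimum from the Fiedler vector. Under the same assumption, no polynomial-time method reproduces its output, even roughly. Indeed, the partition $P$ cuts each of the two optimal clusters in half, up to one vertex.

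The hardness does not come from the ratio cut problem itself, since the reduction writes down the optimal partition and both candidate limits. Nor does it come from a long sequence of label changes. When $\Phi$ is false, the only vertex whose sign ever changes is $y$.

The theorem is a worst-case statement about exact arithmetic. The weights have polynomially many bits but span an exponential range, and the graph depends on the upper bound $C$ for the step sizes. We make no claim about unweighted graphs, random initialization, or membership of the exact prediction problem in PSPACE.
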